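# Limits of Location-Scale Models for Identifying Causal Effects Within Principal Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

An auxiliary variable $W$ identifies causal effects within principal strata when the distributions of the intermediate variable given $W$ form a complete family. Jiang and Ding (2021) state that location-scale models $h(W)+\sigma(W)\epsilon$ have this property for a broad class of errors, including Normal, $t$ and Logistic errors. We study how much of this statement holds in the favorable case where $h$ runs from $-\infty$ to $+\infty$, with $\sigma$ allowed to be unbounded. Among error densities whose $p$-th absolute moments are at most $\exp(e^{o(p)})$, completeness holds for all such $(h,\sigma)$ if and only if the error is Normal. No finite number of moments suffices for this characterization, because every $t$ distribution also has the property. Completeness governs identification under mean independence of the outcome and the auxiliary variable, whereas bounded completeness governs it under full independence. We show that Logistic errors can violate even bounded completeness, with $h$ strictly increasing and $\sigma\ge1$. For a scale mixture of two centered Normal distributions and strictly increasing $h$, bounded completeness always holds when the wider component has weight below one half, and can fail at every weight above one half.

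## 1 Introduction

Principal stratification classifies units by the potential values of an intermediate variable (Frangakis and Rubin, 2002). The average effects within these latent classes are the principal causal effects (PCEs). In vaccine trials, Follmann (2006) and Gilbert and Hudgens (2008) estimated the PCEs using a baseline variable that predicts the immune response. Jiang and Ding (2021) showed that this strategy needs no outcome model if the distributions of the intermediate variable given the auxiliary variable form a complete family.

To go beyond exponential families, they considered the model $S_1=h(W)+\sigma(W)\epsilon$. Their Lemma 1, attributed to Hu and Shiu (2018), asserts completeness for all continuously differentiable $h$ and $\sigma$ under conditions on $\epsilon$ alone. Their Theorem 5 deduces identification, with Normal, $t$ and Logistic errors as the examples. We use the numbering of their arXiv version and address the lemma as they quote it.

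Some condition on $h$ is plainly needed. If $h>0$ and $\sigma$ is proportional to $h$, then the sign of $S_1$ is independent of $W$, which is the classical incompleteness of scale families. The natural repair is to let $h$ run through the whole real line. With constant $\sigma$, Wiener's theorem then gives bounded completeness whenever the characteristic function of $\epsilon$ has no zeros. The question is which errors retain such a guarantee when $\sigma$ varies.

The closest earlier work concerns constant $\sigma$. Mattner (1993) obtained incomplete location families from complex zeros of the moment generating function. With the theorem of Marcinkiewicz (1939), this singles out the Normal law among laws whose moment generating functions are entire of finite order. That argument does not reach Logistic or Laplace errors, or errors without exponential moments. Newey and Powell (2003), D'Haultfoeuille (2011) and Andrews (2017) gave other sufficient conditions for completeness.

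This paper answers the question for all error densities that satisfy a mild bound on their moments, which allows exponential, stretched exponential and log-Normal tails. In this class, only the Normal law guarantees completeness. The $t$ laws, which lie outside the class, guarantee it too. We then study bounded completeness. We construct a Logistic counterexample with a binary outcome, and find the threshold weight for mixtures of two Normal distributions.

The main tool is a limit version of the Marcinkiewicz theorem for moment generating functions without zeros in a half-plane. Its growth condition comes from Ostrovskii's extension of that theorem (see Linnik and Ostrovskii, 1977), and Kamynin (1982) studied a half-plane analogue for a single distribution. Our proof adapts the reflection argument used by Michelen and Sahasrabudhe (2019) and Eremenko and Fryntov (2021), and a coefficient inequality of Rogosinski (1932). The positive results rest on the maximum principle, as does the study of zero crossings in image analysis (Hummel and Moniot, 1989). The Logistic example uses Bohr's method for Dirichlet series, in the spirit of Davenport and Heilbronn (1936).

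We write $s_+=\max(s,0)$ and $s_-=\max(-s,0)$, and let $\phi$ be the characteristic function of $\epsilon$. The statement $A(x)\le e^{o(x)}$ means that, for each $\eta>0$, $A(x)\le e^{\eta x}$ for all large $x$.

## 2 Notation and Assumptions

Let $Z$ be a binary treatment, and let $S_z$ and $Y_z$ be the potential intermediate variable and outcome under treatment $z$. Outcomes are integrable. We observe $(W,Z,S_Z,Y_Z)$, where $W$ has a positive density on $\mathbb R$. The principal stratum is $U=(S_1,S_0)$, and the PCEs are $\tau_U=\mathbb E(Y_1-Y_0\mid U)$.

**Assumption 1.** $Z\perp\!\!\!\perp(Y_1,Y_0,S_1,S_0)\mid W$ and $0<\mathbb P(Z=1\mid W)<1$.

**Assumption 2 (auxiliary independence).** $Y_z\perp\!\!\!\perp W\mid U$ for $z=0,1$.

**Assumption 3 (auxiliary mean independence).** $\mathbb E(Y_z\mid U,W)=\mathbb E(Y_z\mid U)$ for $z=0,1$.

Jiang and Ding (2021) impose Assumption 2. Their integral equation for the PCEs needs only the weaker Assumption 3. Except in Section 4, we also use the following model.

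**Assumption 4.** $S_0$ is constant and $S_1=h(W)+\sigma(W)\epsilon$, where $\epsilon$ has a density and $\epsilon\perp\!\!\!\perp W$.

We call $(h,\sigma)$ a *full-range design* if both functions are continuously differentiable, $h(w)\to\pm\infty$ as $w\to\pm\infty$, and $\sigma\ge0$ has at most finitely many zeros.

A *null function* is a measurable $f$ with $\mathbb P\{f(S_1)\ne0\}>0$ such that, for almost every $w$,
$$\mathbb E f\{h(w)+\sigma(w)\epsilon\}=0,$$
with the expectation converging absolutely. A design is *complete* if it has no null function, and *boundedly complete* if it has no bounded one.

Given the law of $(S_1,W)$, the PCEs are *identifiable* if any two models that satisfy the assumptions and give the same observed distribution have the same $\tau_{S_1}$ almost surely.

**Proposition 1.** Suppose that Assumptions 1 and 4 hold.

(a) Under Assumption 2, the PCEs are identifiable if and only if the design is boundedly complete. A null function with $|f|\le1$ yields two models with binary outcomes, the same observed distribution, and PCEs $f/2$ and $-f/2$.

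(b) Under Assumption 3, the PCEs are identifiable if and only if there is no null function with $\mathbb E|f(S_1)|<\infty$.

Table 1 summarizes the results.

**Table 1.** Guarantees that hold for all full-range designs.

| Error | Complete | Boundedly complete when $h$ is strictly increasing | Theorems |
|---|---|---|---|
| Normal or $t$ | Yes | Yes | 1 |
| Non-Normal, satisfying Assumption 5 below | No | Depends on the error | 2, 4 |
| Logistic | No | No | 3 |
| Two Normal scales, wider weight in $(0,1/2)$ | No | Yes | 2, 4 |
| Two Normal scales, wider weight in $(1/2,1)$ | No | No | 4 |

## 3 Constant control intermediate variable

### 3.1 Normal and $t$ errors

The full-range condition repairs two of the three examples in Jiang and Ding (2021).

**Theorem 1.** If $\epsilon$ is Normal, or $t$ with any degrees of freedom $\nu>0$, then every full-range design is complete.

Theorem 1 requires neither monotonicity of $h$ nor a bound on $\sigma$. The reason is geometric. The points $\{h(w),\sigma(w)\}$ trace a curve across the half-plane of locations and scales. For these errors, each distribution above the curve is a mixture of the distributions on it.

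### 3.2 Auxiliary mean independence with a general error

We next ask whether Theorem 1 extends to other errors.

**Assumption 5.** All moments of $\epsilon$ are finite, and $\log\mathbb E|\epsilon|^p\le e^{o(p)}$ as $p\to\infty$.

This is a weak restriction on the growth of the moments. The left-hand side is of order $p\log p$ for exponential tails and of order $p^2$ for log-Normal tails.

**Theorem 2.** Suppose that $\epsilon$ has a density and satisfies Assumption 5. Then every full-range design is complete if and only if $\epsilon$ is Normal.

More precisely, suppose that $\epsilon$ is not Normal and $\phi$ has no real zeros. For any integer $k\ge0$ and any $c>0$, there is a $k$ times continuously differentiable $f$ of polynomial growth with the following properties.

(a) It is a null function of a full-range design with $h$ strictly increasing, $\sigma\le c|h|$, and $\sigma(w)>0$ for $w\ne0$.

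(b) If also $|\phi(t)|\le Ce^{-\delta|t|}$ for some $C,\delta>0$, then it is a null function of a full-range design with $\sigma\ge1$.

In both designs, $h(w)=w$ and $\sigma(w)\le c|w|$ for large $|w|$.

The two conditions on $\phi$ form Condition (a) in Lemma 1 of Jiang and Ding (2021). Thus, under Assumption 5, the conclusion of that lemma fails for every non-Normal error that it covers, even with full range and a scale bounded away from zero. If $W$ has all moments, so does $f(S_1)$, and the PCEs are not identifiable under Assumption 3.

By Theorem 1, Assumption 5 cannot be replaced by the existence of any fixed number of moments.

The failure already occurs in a familiar model, with a constant coefficient of variation.

**Corollary 1.** Suppose that $S_1=W(1+c\epsilon)$, where $\epsilon$ has a density symmetric about zero, Assumption 5 holds, and $\phi$ has no real zeros. If $\epsilon$ is Normal, the model is complete for every $c>0$. Otherwise it is incomplete for all sufficiently small $c>0$.

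Therefore, making $W$ a more accurate predictor of $S_1$ does not restore completeness.

To see the idea, note that $\mathbb E(|S_1|^a\mid W)=|W|^a\,\mathbb E|1+c\epsilon|^a$ for complex $a$. A zero of the last factor produces a null function. We show that if there are no such zeros as $c\to0$, then $\epsilon$ has an entire moment generating function whose logarithm is quadratic.

### 3.3 Auxiliary independence with Logistic and mixture errors

The null functions in Theorem 2 are unbounded, so they do not rule out identification under Assumption 2. The next theorem does.

**Theorem 3.** Let $\epsilon$ be standard Logistic. There are $T>0$ and a full-range design, with $h$ strictly increasing and $\sigma\ge1$, for which $\cos(T\log|s|)$ is a null function. Consequently, two models with binary outcomes satisfy Assumptions 1, 2 and 4, give the same observed distribution, and have
$$\tau_{s}=\tfrac12\cos(T\log|s|)\qquad\text{and}\qquad\tau_{s}=-\tfrac12\cos(T\log|s|).$$

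The two models disagree on the sign of the effect in almost every stratum. Hence full range, monotonicity of $h$ and a lower bound on $\sigma$ together do not repair Theorem 5 of Jiang and Ding (2021) for Logistic errors.

The proof uses the unboundedness of the argument of the Riemann zeta function on the line $\operatorname{Re}s=1$. It gives no numerical bound on $T$ or on the slope of $\sigma$.

Unlike completeness, bounded completeness for increasing $h$ survives some departures from Normality with light tails.

**Theorem 4.** Let $\epsilon\sim(1-p)N(0,1)+pN(0,\lambda^2)$ with $\lambda>1$ and $0<p<1$.

(a) If $p<1/2$, every full-range design with strictly increasing $h$ is boundedly complete.

(b) If $p>1/2$, the conclusions of Theorem 3 hold for this error.

The threshold does not depend on $\lambda$. Taking $\lambda$ close to one in (b) gives errors arbitrarily close to Normal in total variation for which identification can fail with a binary outcome.

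## 4 Non-constant control intermediate variable

The counterexamples extend to a non-constant $S_0$ by taking it independent of all other variables. Knowing the copula of $(S_1,S_0)$ therefore does not remove them. In the other direction, Theorem 1 gives a valid version of Corollaries 2 and S2 of Jiang and Ding (2021).

**Corollary 2.** Suppose that Assumptions 1 and 3 hold. Given $W=w$, let $(S_1,S_0)$ be bivariate Normal or bivariate $t_\nu$, with locations $\mu_z(w)$, scales $\sigma_z(w)>0$ and a known correlation parameter $\rho(w)\in(-1,1)$, all continuously differentiable. Suppose that, for $z=0,1$ and almost every $s$,
$$\mu_z(w)+\rho(w)\frac{\sigma_z(w)}{\sigma_{1-z}(w)}\{s-\mu_{1-z}(w)\}$$
tends to infinities of opposite signs as $w\to\pm\infty$. Then the PCEs are identifiable.

## 5 Discussion

### 5.1 Summary and extensions

With a constant scale and a full-range location, Normal, $t$ and Logistic errors all identify the PCEs under auxiliary independence. With an unrestricted scale, the first two still do and the third need not.

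Several questions remain open. Our heteroscedastic counterexamples have $\sigma$ growing linearly, and we have not characterized the errors that work for all bounded $\sigma$. Theorem 2 does not classify errors that violate Assumption 5. For bounded completeness we have no general classification, and Theorem 4 leaves out $p=1/2$.

### 5.2 Comparing two assumptions

The PCEs are means, so it is tempting to regard Assumptions 2 and 3 as equally useful. Theorems 2 and 4 show the difference. Take a Normal error with a small wider Normal contamination, a strictly increasing full-range $h$, and a $W$ with all moments. Assumption 2 identifies the PCEs for every such design, whereas Assumption 3 fails for some. In those designs, an estimator that uses the control outcomes only through their regression on $W$ discards information needed for identification.

## Appendix A: Proofs of the theorems

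We need three lemmas. For a full-range design, let
$$\Gamma=\{(h(w),\sigma(w)):w\in\mathbb R\},\qquad\bar\sigma(x)=\max\{\sigma(w):h(w)=x\}.$$
Because $h$ is proper, $\Gamma$ is closed and $\bar\sigma$ is upper semicontinuous.

**Lemma A.1.** Let $\epsilon$ be Normal or $t_\nu$, and let $y>\bar\sigma(x)$. There is a random point $(X,\Sigma)\in\Gamma$, independent of $\epsilon$, such that $\Sigma>0$ and $X+\Sigma\epsilon$ has the law of $x+y\epsilon$. In the Normal case, $\Sigma<y$.

*Proof.* We use a continuous strong Markov process $(X_r,\Sigma_r)$, started at $(x,y)$, whose second coordinate first reaches zero at a finite time $\kappa_0$, and for which $X_{\kappa_0}$ has the law of $x+y\epsilon$. Let $B$ be a Brownian motion.

For a standard Normal error, take $X_r=x+B_r$ and $\Sigma_r=(y^2-r)^{1/2}$. For a standard $t_\nu$ error, take $X_r=x+\sqrt\nu B_r$, and let $\Sigma_r$ be an independent Bessel process of dimension $2-\nu$ started at $y$. Its hitting time of zero has the law of $y^2/\chi^2_\nu$ (Göing-Jaeschke and Yor, 2003), as required. Other locations and scales of $\epsilon$ follow by a linear change of the coordinates of the process.

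Join the path to the vertical ray above $(x,y)$. The resulting curve has a bounded first coordinate and runs from height zero to infinity. Because $\Gamma$ crosses the closed upper half-plane from left to right, it meets this curve. It misses the ray, since $y>\bar\sigma(x)$. It almost surely misses $(X_{\kappa_0},0)$, since $X_{\kappa_0}$ has a density and $\sigma$ has finitely many zeros.

The process therefore first hits $\Gamma$ at a time $\kappa<\kappa_0$. The strong Markov property at $\kappa$ gives the result. $\square$

Call a random variable $\xi$ *regular* if it has finite variance, $M(a)=\mathbb Ee^{a\xi}$ is finite and nonzero for $\operatorname{Re}a\ge0$, and $\log M(x)\le e^{o(x)}$ as $x\to+\infty$.

**Lemma A.2.** Suppose that $\phi$ has no real zeros. Suppose also that each of $\epsilon$ and $-\epsilon$ is a limit in distribution of regular variables with bounded second moments. Then $\epsilon$ is Normal.

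*Proof. Step 1: two inequalities for a regular variable.* Let $L=\log M$ with $L(0)=0$, and let $H=\operatorname{Re}L$. The function $H$ is harmonic in the right half-plane and continuous on its closure. It satisfies
$$H(x+iy)\le H(x),\qquad H(x)\ge x\,\mathbb E\xi.$$
For $b>0$, define $\Delta(b)=\max_{0\le y\le b}\{-H(iy)\}$.

Fix $b$. On the disc of radius $4b$ about a large real $x$, we have $H\le A:=\max\{H(x-4b),H(x+4b)\}$ by convexity on the real axis. Harnack's inequality gives $A-H\le3\{A-H(x)\}$ on the disc of radius $2b$. Hence
$$\sup_{|y|\le2b}|H(x+iy)|\le e^{o(x)}.\tag{1}$$

On the half-strip $x>0$, $0<y<b$, consider the harmonic function
$$D(x,y)=H\{x+i(2b-y)\}-H(x+iy).$$
It vanishes at $y=b$, is nonpositive at $y=0$, and is at most $\Delta(b)$ at $x=0$. By (1), the Phragmén–Lindelöf principle applies. Comparison with the harmonic measure of the left edge gives
$$D(x,y)\le\Delta(b)\,\frac2\pi\arctan\frac{\sin(\pi y/b)}{\sinh(\pi x/b)}.$$
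Divide by $b-y$ and let $y\uparrow b$. Since $\partial_yH=-\operatorname{Im}L'$,
$$\operatorname{Im}L'(x+ib)\ge-\frac{\Delta(b)}{b\sinh(\pi x/b)}\ge-\frac{\Delta(b)}{\pi x}\qquad(x,b>0).\tag{2}$$

For $0<r\le x/2$, the Taylor series of $L'$ at $x$ has real coefficients, so
$$\int_0^\pi\operatorname{Im}L'(x+re^{i\theta})\,(2\sin\theta\pm\sin2\theta)\,d\theta=\pi rL''(x)\pm\frac{\pi r^2}{4}L'''(x).\tag{3}$$
Both weights are nonnegative and integrate to $4$. By (2), the left-hand side is at least $-8\Delta(r)/(\pi x)$. Taking the minus sign and using $32/\pi^2<4$, we obtain
$$L'''(x)\le\frac4r\left\{L''(x)+\frac{\Delta(r)}{xr}\right\}\qquad(0<r\le x/2).\tag{4}$$

*Step 2: passage to the limit.* Let regular variables $\xi_n$ converge in distribution to $\epsilon$, with $\mathbb E\xi_n^2\le V$. Attach the subscript $n$ to the quantities above.

Since $|M_n(iy)|\ge1-Vy^2/2$, we have $\Delta_n(r)\le Vr^2$ for $r\le V^{-1/2}$. For every fixed $r$, $\Delta_n(r)$ is bounded in $n$, because the characteristic functions converge locally uniformly to $\phi$, which has no zeros.

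Taking $r=x/2$ in (4) shows that $x^{-8}\{L_n''(x)+V\}$ is nonincreasing on $(0,2V^{-1/2}]$. Define the increasing convex function
$$N_n(x)=L_n(x)-x\,\mathbb E\xi_n+Vx^2/2=\int_0^x(x-s)\{L_n''(s)+V\}\,ds.$$
The monotonicity implies that, for $0<x\le V^{-1/2}$,
$$N_n(2x)\le2^{10}N_n(x),\qquad x^2N_n''(x)\le90\,N_n(x).\tag{5}$$

We claim that $\sup_nN_n(x_0)\le1$ for some $x_0\in(0,V^{-1/2}]$. Otherwise there are $n_j$ and $x_j\to0$ with $N_{n_j}(x_j)=1$. The variables $\exp\{x_j(\xi_{n_j}-\mathbb E\xi_{n_j})\}$ tend to one in probability. By (5), their second moments are at most $\exp(2^{10})$, so their means tend to one. But their means equal $\exp(1-Vx_j^2/2)$, which tends to $e$. This proves the claim.

By (5) and convexity, $L_n(x_0)$, $L_n'(x_0)$ and $L_n''(x_0)$ are bounded in $n$. Fix any $r\ge x_0$. Apply Gronwall's inequality to (4), with radius $x_0/2$ on $[x_0,2r]$ and with radius $r$ on $[2r,\infty)$. Integrating twice gives
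$$\sup_nL_n(x)\le C_re^{4x/r}\qquad(x\ge0).$$

By uniform integrability, $M(a)=\mathbb Ee^{a\epsilon}$ is finite for $\operatorname{Re}a\ge0$, and $M_n\to M$ locally uniformly for $\operatorname{Re}a>0$. By Hurwitz's theorem, $M$ has no zeros there. Since $r$ is arbitrary, $\log M(x)\le e^{o(x)}$.

The same argument applies to $-\epsilon$, and $\phi$ has no zeros. Thus $M$ is entire and has no zeros, and $\log M(x)\le e^{o(|x|)}$ as $|x|\to\infty$.

*Step 3: Normality.* Now let $L=\log M$ for this entire function. For real $x'$, the exponentially tilted law with moment generating function $M(x'+a)/M(x')$ is regular. The argument for (1) bounds its $\Delta(b)$ by $e^{o(|x'|)}$ as $x'\to-\infty$.

Apply the first inequality in (2) to this law at $x-x'+ib$, and let $x'\to-\infty$. The hyperbolic sine grows exponentially, so $\operatorname{Im}L'(x+ib)\ge0$ for all real $x$ and all $b>0$.

Identity (3) now holds for every real $x$ and every $r>0$, and gives $|L'''(x)|\le4L''(x)/r$. Letting $r\to\infty$ shows that $L$ is quadratic. $\square$

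**Lemma A.3.** Let $F(s)=\alpha s_+^a+\beta s_-^a$, where $0^a=0$, $\operatorname{Re}a\ge0$ and $T=\operatorname{Im}a\ne0$. Suppose that $g(z)=\mathbb EF(z+\epsilon)$ exists for all $z$ and vanishes at $z_1<0<z_2$. Then $f=\operatorname{Re}F$ satisfies $\mathbb Ef\{h(w)+\sigma(w)\epsilon\}=0$ for all $w$ in the following full-range designs.

(a) Take any continuously differentiable $h$ with $h(0)=h'(0)=0$, $h'>0$ elsewhere, and $h(w)=w$ for $|w|\ge1$. Set $\sigma=h_+/z_2+h_-/|z_1|$.

(b) If $g$ is real-analytic, there is a design with $\sigma\ge1$ that agrees with the one in (a) for large $|w|$. We can write $g=Re^{i\vartheta}$ on $[z_1,z_2]$ with $R$ and $\vartheta$ real and smooth. If $|z\vartheta'(z)|<|T|$ there, then $h$ can be taken strictly increasing.

*Proof.* By homogeneity, $\mathbb Ef(x+y\epsilon)=\operatorname{Re}\{y^ag(x/y)\}$ for $y>0$. This vanishes on the rays $x=z_1y$ and $x=z_2y$, which proves (a).

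For (b), take $R=\vartheta=0$ if $g\equiv0$. Otherwise, on $[z_1,z_2]$, $g$ is a real polynomial times a nonvanishing smooth function, which gives the representation. With $z=x/y$,
$$\mathbb Ef(x+y\epsilon)=y^{\operatorname{Re}a}R(z)\cos\{T\log y+\vartheta(z)\}.$$
If $T\log y_0\in\pi/2+\pi\mathbb Z$, this also vanishes on the arc
$$y(z)=y_0e^{-\vartheta(z)/T},\qquad x(z)=z\,y(z),\qquad z_1\le z\le z_2.$$

Choose $y_0$ so large that $y(z)\ge1$. Follow the left ray down to the arc, cross the arc, and follow the right ray upward. Parametrizing this curve with zero speed at its two corners gives continuously differentiable $h$ and $\sigma$. The last assertion follows from $x'(z)=y(z)\{1-z\vartheta'(z)/T\}$. $\square$

*Proof of Theorem 1.* Let $u(x,y)=\mathbb Ef(x+y\epsilon)$, and suppose that $u\{h(w),\sigma(w)\}$ converges absolutely and vanishes for almost every $w$. Put $y^*=\sup\sigma$ in the Normal case and $y^*=\infty$ in the $t$ case.

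A Normal density is dominated by a multiple of any Normal density with larger variance. Any two $t_\nu$ densities have a bounded ratio. These bounds persist under small complex changes of the parameters. Thus $u$ converges absolutely and is real-analytic on $0<y<y^*$. By continuity, it vanishes on the part of $\Gamma$ in this strip.

Suppose first that $\bar\sigma\equiv y^*$, which can happen only in the Normal case. Since $h$ maps null sets to null sets, $u(x,y^*)=0$ for almost every $x$. Completeness of the Normal location family gives $f=0$ almost everywhere.

Otherwise, $\{(x,y):\bar\sigma(x)<y<y^*\}$ is open and nonempty. On this set, Lemma A.1 gives $u(x,y)=\mathbb Eu(X,\Sigma)=0$. By analyticity, $u$ vanishes on the whole strip. Since $u(\cdot,y)\to f$ locally in $L^1$ as $y\downarrow0$, we again have $f=0$ almost everywhere. $\square$

*Proof of Theorem 2.* Theorem 1 covers Normal errors. If $\phi(t_0)=0$, then $\cos(t_0s)$ is a null function for $h(w)=w$ and $\sigma\equiv1$. It remains to prove (a) and (b).

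Set $A=k+2$. For small $d>0$, let $X_d=(1+d\epsilon)_+$ and $m_d(a)=\mathbb EX_d^a$. The function $m_d$ is holomorphic for $\operatorname{Re}a>0$ and positive for real $a>0$.

Suppose that $m_d$ has no zeros in $\operatorname{Re}a\ge A$ along a sequence $d\to0$. Let $\xi_d$ have the law of $d^{-1}\log X_d$ under the probability measure with density $X_d^A/m_d(A)$ with respect to $\mathbb P$. Then
$$\mathbb Ee^{a\xi_d}=m_d(A+a/d)/m_d(A).$$
As $d\to0$, dominated convergence shows that $m_d(A)\to1$ and that $\xi_d\to\epsilon$ in distribution. The second moments of $\xi_d$ are bounded, because
$$x^A\log^2x\le(x-1)^2(1+x^A)\quad(x>0),\qquad|X_d-1|\le d|\epsilon|.$$
Finally, $m_d(p)\le2^p(1+\mathbb E|\epsilon|^p)$ for $d\le1$, so Assumption 5 makes each $\xi_d$ regular.

If such a sequence also existed for $-\epsilon$, Lemma A.2 would make $\epsilon$ Normal. Replacing $\epsilon$ by $-\epsilon$ merely reflects designs and null functions. We may therefore assume that $m_d$ has a zero $a_0$ with $\operatorname{Re}a_0\ge A$ for all small $d$. Fix one such $d\le c$. The zero $a_0$ is not real.

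For $d'>0$, consider the matrix
$$\begin{pmatrix}\mathbb E(1+d\epsilon)_+^a&\mathbb E(1+d\epsilon)_-^a\\ \mathbb E(-1+d'\epsilon)_+^a&\mathbb E(-1+d'\epsilon)_-^a\end{pmatrix}.$$
As $d'\to0$, its second row tends to $(0,1)$ and its determinant tends to $m_d(a)$, locally uniformly for $\operatorname{Re}a>0$. By Hurwitz's theorem, for small $d'\le c$ the matrix is singular at a non-real $a$ with $\operatorname{Re}a>k+1$. Let $(\alpha,\beta)^\top\ne0$ be in its kernel.

Lemma A.3 applies with $z_1=-1/d'$ and $z_2=1/d$. The function $f=\operatorname{Re}F$ is $k$ times continuously differentiable and has polynomial growth. On at least one half-line it has only countably many zeros. In the designs of Lemma A.3, with $d$ and $d'$ small, $S_1$ has a density and gives positive probability to both half-lines. Hence $\mathbb P\{f(S_1)\ne0\}>0$. This proves (a).

For (b), it suffices to check that $g$ is real-analytic. All derivatives of $\phi$ are bounded. On a half-line, the Landau–Kolmogorov inequality states that
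$$\|\phi^{(j)}\|_\infty^2\le C_j\|\phi\|_\infty\|\phi^{(2j)}\|_\infty.$$
Hence $\phi^{(j)}(t)=O(e^{-\delta|t|/2})$ for each $j$. By Fourier inversion, the density $p_\epsilon$ extends holomorphically to $|\operatorname{Im}s|<\delta/4$, where it decays uniformly faster than every power. Therefore $g(z)=\int F(s)p_\epsilon(s-z)\,ds$ is analytic. $\square$

*Proof of Theorem 3.* We rescale $\epsilon$ so that
$$\phi(t)=t/\sinh t=2t\sum_me^{-mt}\qquad(t>0),$$
where $m$ runs over the odd positive integers throughout this proof. Rescaling is harmless because the arc in Lemma A.3 can be placed arbitrarily high.

*Step 1: a series for the moments.* For $-1<\operatorname{Re}a<0$, the Fourier transform of $|s|^a$ gives
$$\mathbb E|z+\epsilon|^a=\frac{\int_0^\infty t^{-a-1}\phi(t)\cos(tz)\,dt}{\Gamma(-a)\cos(\pi a/2)}=\frac{-a}{\cos(\pi a/2)}\sum_m\{(m+iz)^{a-1}+(m-iz)^{a-1}\},$$
where $\Gamma(\cdot)$ is the gamma function. Let $\zeta_o(s)=(1-2^{-s})\zeta(s)$, so that $\sum_mm^{a-1}=\zeta_o(1-a)$. After subtracting $2m^{a-1}$, the summands are $O(m^{-3})$, and we can let $a\to iT$ with $T>0$. For $g(z)=\mathbb E|z+\epsilon|^{iT}$, this yields
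$$g(\theta/T)=\frac{-2iT}{\cosh(\pi T/2)}\{\zeta_o(1-iT)+Q_T(\theta)\},\tag{6}$$
where
$$Q_T(\theta)=\sum_mm^{iT-1}\{q_T(\theta/m)-1\},\qquad q_T(\theta)=\frac{(1+i\theta/T)^{iT-1}+(1-i\theta/T)^{iT-1}}2.$$

As $T\to\infty$, we have $(1\pm i\theta/T)^{iT-3}=e^{\mp\theta}\{1+o(1)\}$ uniformly for $0\le\theta\le T^{1/4}$. Hence $q_T''(\theta)=\{1+o(1)\}\cosh\theta$. Since $q_T'(0)=0$, also $q_T'(\theta)=\{1+o(1)\}\sinh\theta$.

Now use $\sinh(\theta/m)\le m^{-1}\sinh\theta$ and $\sum_{m\ge3}m^{-3}<0.06$. For all $T$ above some $T_0$ and all $0\le\theta\le T^{1/4}$,
$$|Q_T'(\theta)-\sinh\theta|\le0.1\sinh\theta,\qquad|Q_T''(\theta)|\le2\cosh\theta.\tag{7}$$
Integration gives $|Q_T(\theta)-(\cosh\theta-1)|\le0.1(\cosh\theta-1)$. For $\theta>0$, both $Q_T$ and $Q_T'$ thus have arguments in $(-0.11,0.11)$. It follows that $|Q_T|$ increases strictly from zero to at least $0.9(\cosh T^{1/4}-1)$.

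*Step 2: a zero.* We use three classical facts (Titchmarsh, 1986, Chapter III). In the half-strip $1\le\operatorname{Re}s\le2$, $t=\operatorname{Im}s\ge2$,
$$\zeta(s)\ne0,\qquad\zeta(s)=O(\log t),\qquad\zeta'(s)/\zeta(s)=O(\log^9t).$$
After increasing $T_0$, there is therefore a unique $\theta_T\in(0,T^{1/4})$ with $|Q_T(\theta_T)|=|\zeta_o(1-iT)|$. It depends continuously on $T$.

The continuous argument of $\zeta(1+it)$ is unbounded as $t\to\infty$. To see this, note that $\operatorname{Im}\log\zeta$ is harmonic and $O(\log^9t)$ in the half-strip, and is bounded on the right and bottom edges. If it were bounded on the left edge, the Phragmén–Lindelöf principle would make it bounded throughout. However, for $x>1$ the Euler product gives
$$\operatorname{Im}\log\zeta(x+it)=-\sum_{\ell\text{ prime}}\ell^{-x}\sin(t\log\ell)+O(1).$$
By Kronecker's theorem, the upper limit as $t\to\infty$ is $\sum_\ell\ell^{-x}+O(1)$. This diverges as $x\downarrow1$, a contradiction.

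The factor $1-2^{-1+iT}$ and the number $Q_T(\theta_T)$ have bounded arguments. Thus $\zeta_o(1-iT)/Q_T(\theta_T)$ has modulus one and an unbounded continuous argument. It equals $-1$ for arbitrarily large $T$. Fix such a $T$. By (6) and symmetry, $g(\pm\theta_T/T)=0$.

*Step 3: the design.* The function $g$ is analytic by (6). For $0\le\theta\le\theta_T$, $g(\theta/T)$ is a constant multiple of $(\theta-\theta_T)G(\theta)$, where
$$G(\theta)=\int_0^1Q_T'(v_s)\,ds,\qquad v_s=\theta+s(\theta_T-\theta)\ge\theta.$$
By (7) and the inequality $\theta\cosh v_s\le(1+\theta)\sinh v_s$,
$$|G(\theta)|\ge0.9\int_0^1\sinh v_s\,ds,\qquad\theta|G'(\theta)|\le2(1+\theta)\int_0^1\sinh v_s\,ds.$$
Hence $|z\vartheta'(z)|\le3(1+T^{1/4})<T$ for $0\le z\le\theta_T/T$. By symmetry, the same holds for negative $z$. Lemma A.3(b) with $F(s)=|s|^{iT}$ and Proposition 1(a) complete the proof. $\square$

*Proof of Theorem 4.* Let $N$ be standard Normal.

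(a) Suppose that $f$ is a bounded null function. Put $u(x,y)=\mathbb Ef(x+yN)$, and let $K$ be the supremum of $|u|$ over the points of $\Gamma$ with $y>0$. By continuity, at each such point,
$$(1-p)u(x,y)=-p\,u(x,\lambda y).$$
Since $h$ is strictly increasing, $\lambda y>\bar\sigma(x)$. Lemma A.1 gives $|u(x,\lambda y)|\le K$. Thus $(1-p)K\le pK$, so $K=0$. Theorem 1 now gives $f=0$ almost everywhere, a contradiction.

(b) The moment $\mathbb E|N|^{iT}=2^{iT/2}\pi^{-1/2}\Gamma\{(1+iT)/2\}$ is nonzero. Define
$$C_T(\theta)=\mathbb E|\theta/\sqrt T+N|^{iT}\big/\,\mathbb E|N|^{iT}.$$
The heat equation and homogeneity give
$$C_T''+(\theta/T)C_T'=iC_T,\qquad C_T(0)=1,\quad C_T'(0)=0.$$
As $T\to\infty$, $C_T$ and its first two derivatives therefore converge locally uniformly to $C(\theta)=\cosh(e^{i\pi/4}\theta)$ and its derivatives.

The series
$$|C(\theta)|^2=\frac{\cosh(\sqrt2\theta)+\cos(\sqrt2\theta)}2=\sum_{j\ge0}\frac{(\sqrt2\theta)^{4j}}{(4j)!}$$
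has positive coefficients. So $C$ has no real zeros, and $\log|C|$ is strictly convex in $\log\theta$. Consequently, for $P(\theta)=C(\theta)/C(\theta/\lambda)$, the modulus $|P|$ has a positive derivative on $(0,\infty)$ and increases from one to infinity. Since $p>1/2$, there is a unique $\theta^*>0$ with $|P(\theta^*)|=p/(1-p)$.

Let $P_T(\theta)=C_T(\theta)/C_T(\theta/\lambda)$. For large $T$, the equation $|P_T(\theta_T)|=p/(1-p)$ has a solution $\theta_T$ that is continuous in $T$ and tends to $\theta^*$. The number $-(1-p)P_T(\theta_T)/p$ has modulus one and converges, while $\lambda^{iT}$ keeps rotating. The two are therefore equal for arbitrarily large $T$.

For these $T$, the analytic function $g(z)=\mathbb E|z+\epsilon|^{iT}$, evaluated at $z=\theta/\sqrt T$, is a constant multiple of
$$C_T(\theta/\lambda)\{P_T(\theta)-P_T(\theta_T)\}=:(\theta-\theta_T)G_T(\theta).$$
In particular, $g(\pm\theta_T/\sqrt T)=0$. The functions $G_T$ converge in $C^1[0,\theta^*+1]$ to
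$$C(\theta/\lambda)\,\frac{P(\theta)-P(\theta^*)}{\theta-\theta^*},$$
which has no zeros. Thus $|z\vartheta'(z)|\le|\theta G_T'(\theta)/G_T(\theta)|$ stays bounded, and is less than $T$ for large $T$. Negative $z$ follows by symmetry. Lemma A.3(b) and Proposition 1(a) complete the proof. $\square$

## Appendix B: Proofs of the proposition and corollaries

*Proof of Proposition 1.* Assumption 1 identifies the law of $Y_z$ given $W$.

(a) Under Assumption 2,
$$\mathbb P(Y_z\le y\mid W)=\mathbb E\{\mathbb P(Y_z\le y\mid S_1)\mid W\}.$$
Bounded completeness determines $\mathbb P(Y_z\le y\mid S_1)$ for each rational $y$, and hence determines the PCEs.

Conversely, let $f$ be a null function with $|f|\le1$. Let $Z$ and $Y_1$ be fair coins independent of everything else, and set
$$\mathbb P(Y_0=1\mid S_1,W)=\{1\mp f(S_1)\}/2.$$
Under either sign, $Y_0$ is a fair coin independent of $W$, so the observed distributions agree. The PCEs are $\pm f/2$.

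(b) Under Assumption 3, $\mathbb E(Y_z\mid W)=\mathbb E\{\mathbb E(Y_z\mid S_1)\mid W\}$. Two distinct solutions for $\mathbb E(Y_z\mid S_1)$ differ by an integrable null function.

Conversely, let $f$ be such a function. Let $S_1'$ be a conditionally independent copy of $S_1$ given $W$, let $Z$ be an independent fair coin, and set $Y_1=0$. The models $Y_0=f(S_1)$ and $Y_0=f(S_1')$ give the same observed distribution. The first clearly satisfies Assumption 3. So does the second, since $\mathbb E\{f(S_1')\mid S_1,W\}=0$. Their PCEs are $-f$ and zero. $\square$

*Proof of Corollary 1.* By symmetry, the conditional laws of $S_1$ are those of the design in Lemma A.3(a) with $z_2=-z_1=1/c$, up to a reparametrization that preserves null sets. Theorem 1 therefore covers the Normal case.

Otherwise, repeat the construction of $\xi_d$ in the proof of Theorem 2 with $X_d=|1+d\epsilon|$. All its bounds still hold, and $\epsilon$ has the same law as $-\epsilon$. By Lemma A.2, for all small $c$ the function $\mathbb E|1+c\epsilon|^a$ has a zero with $\operatorname{Re}a\ge2$. Then $\operatorname{Re}|s|^a$ is a null function. $\square$

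*Proof of Corollary 2.* The observed margins and $\rho$ determine the law of $(S_1,S_0)$ given $W$. Given $S_{1-z}=s$, the variable $W$ has a positive density. Given also $W=w$, the variable $S_z$ is Normal or $t_{\nu+1}$ (Ding, 2016), with the displayed location and a positive, continuously differentiable scale. For almost every $s$, this is a full-range design, after replacing $w$ by $-w$ if necessary.

By Assumptions 1 and 3,
$$\mathbb E(Y_Z\mid Z=1-z,S_Z=s,W)=\mathbb E\{\mathbb E(Y_{1-z}\mid U)\mid S_{1-z}=s,W\}.$$
Theorem 1, applied for almost every $s$, shows that this equation determines $\mathbb E(Y_{1-z}\mid U)$. Taking $z=0,1$ identifies the PCEs. $\square$
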